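# Off-Line Parsable Lexical-Functional Grammars, Nondeterministic Linear Time, and the Indexed Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

The languages of off-line parsable lexical-functional grammars have been placed between the context-free and the context-sensitive languages. In this paper, we determine this class exactly for the equational core of the formalism, with acyclic f-structures and local completeness and coherency conditions. It is the class of languages accepted in linear time by nondeterministic Kolmogorov–Uspensky machines. It follows that these languages are deterministic context-sensitive, and that each has a grammar whose underlying context-free grammar is extended reversible. We also show that the class properly includes the indexed languages. This inclusion holds whether or not cyclic f-structures are admitted.

## 1 Introduction

In 1982, R. M. Kaplan and J. Bresnan introduced lexical-functional grammars (LFGs) [12]. To keep the formalism weaker than Turing machines, they imposed a condition on derivation trees, now called *off-line parsability*, and they argued that the resulting languages are context-sensitive. In the same year, R. C. Berwick proved that recognition is NP-hard [3]. These results left the question of which languages the formalism generates.

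Exact answers have been found for variants of it. In 1993, H. Seki et al. matched three subclasses of LFGs with classes of tree transducers [18], and in 2020, J. Wedekind and R. M. Kaplan matched another with linear context-free rewriting systems [21]. In 1995, L. Torenvliet and M. Trautwein obtained exactly NP from attribute-value grammars by replacing off-line parsability with a weaker polynomial bound [20]. Also in 1995, T. Burheim described the indexed languages by unification grammars which are not required to be off-line parsable [5]. In 1992, N. Shimizu, T. Nishino and S. Hitotsumatsu studied the learning of frontier-to-root LFGs (FRLFGs), a subclass whose languages are likewise bounded by the context-free and the context-sensitive languages [19]. They asked whether the underlying context-free grammar can always be made extended reversible. To our knowledge, no exact characterization has been given under off-line parsability alone, and it has not been shown that all indexed languages are generated under that condition.

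In this paper, an LFG is off-line parsable, its annotations are defining equations, and its f-structures are acyclic. Completeness and coherency may be imposed. We do not treat set values, constraining equations, instantiated semantic forms, or long-distance devices such as functional uncertainty. We prove two theorems.

1. LFGs generate exactly the languages accepted in linear time by nondeterministic Kolmogorov–Uspensky machines, whose storage is a modifiable graph of bounded degree (Theorem 1).
2. Every indexed language is accepted in linear time by such a machine, and is therefore generated by an LFG (Theorem 2).

Theorem 1 sharpens the context-sensitive upper bound to deterministic linear space. It also gives the reversible normal form for LFGs, at the level of generated languages. Theorem 2 strengthens the known upper bounds for indexed languages: nondeterministic linear space (A. V. Aho [2]), NP (W. C. Rounds [17]), and deterministic linear space (K. Inaba and S. Maneth [11]).

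The difficulty in Theorem 1 is that equations cannot overwrite anything. We let each pointer carry a guess of its own future, in the spirit of prophecy variables [1, 14], and show that acyclicity forces the guesses to be used in the right order. The converse adapts the unification algorithm of M. S. Paterson and M. N. Wegman [16]. The difficulty in Theorem 2 is that one step of a shortened derivation may pop a long string of indices, and we can afford neither to read this string nor to name its length. We overcome this by an exchange argument. It is combined with a theorem of T. Colcombet [6] and the familiar technique of tabulating small pieces of a tree [7].

## 2 Basic Definitions

The empty string is denoted by ε. All *terms* are finite and are built over a finite ranked alphabet. Tuples $\langle t_1,\dots,t_k\rangle$ and lists are regarded as terms, lists being built from $[\,]$ by $\mathrm{cons}$. The classes $NTIME(n)$, $DSPACE(n)$ and $CSL=NSPACE(n)$ refer to multitape Turing machines with resource bound $O(n)$.

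A context-free grammar (CFG) is *reversible* iff no two distinct productions have the same right-hand side, and no two productions have the forms $A\to\alpha B\beta$ and $A\to\alpha C\beta$ with distinct nonterminals $B,C$. It is *extended reversible* iff it becomes reversible when the productions $S\to a$ are removed, where $S$ is the start symbol and $a$ is a terminal or ε [19].

Each machine below has a finite program and finitely many registers. In one step it may read the next input symbol (or an end marker) and branch on it, branch nondeterministically, or accept. A computation is aborted when a requirement of an instruction fails. A machine *accepts $L$ in linear time* iff it accepts no string outside $L$, and each $w\in L$ has an accepting computation of $O(|w|+1)$ steps.

**Definition 1** The store of a *pointer machine* is a finite set of *records*, initially empty. A record has a symbol from a finite alphabet and a fixed number of *fields*. A register or field holds nil or a *pointer* to a record. The machine can test a register for nil, and has the following instructions for distinct registers $X,Y$:

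1. $new(X)$, where $X$ is nil, makes $X$ point to a new record with a blank symbol and nil fields.
2. $drop(X)$ sets $X$ to nil.
3. $copy(X,Y)$, where $Y$ is nil, makes $Y$ point to the record of $X$.
4. $swap(X,i,Y)$ exchanges the contents of $Y$ and the $i$-th field of the record of $X$.
5. The symbol of the record of $X$ can be branched on or overwritten.

Instructions 3–5 require that $X$ is not nil, and are called *accesses through* the pointer in $X$. The machine is a *Kolmogorov–Uspensky machine* (KU machine) iff there is a constant $d$ such that at most $d$ pointers to any one record exist at any time.

Loading a field, storing a field and comparing two pointers each take a constant number of these instructions. Definition 1 is the pointer form of the model of [13]; see also [9]. A graph of bounded degree, in particular a Turing tape, is stored by using pointers in both directions.

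**Definition 2** The registers of a *term machine* hold terms, initially the constant nil. Each of the following takes one step:

1. Execute $X:=Y$ or $X:=f(Y_1,\dots,Y_k)$.
2. Branch on the root symbol of $X$ and load its arguments into registers.
3. *Guess* $X$, that is, give $X$ an arbitrary term.
4. *Require* $X=Y$.

The machine is *pure* iff it uses neither 3 nor 4.

A pure machine can still guess a tree node by node, in time proportional to its size. It can also keep a *dictionary* with binary keys as a trie. A lookup or insertion with a key of length $l$ takes $O(l+1)$ steps, and an insertion leaves the old dictionary available.

## 3 Lexical-Functional Grammars

We extend the notation of [19]. Let $FN$ and $FV$ be disjoint finite sets of *function names* and *function values*. A *designator* is an expression $(\uparrow p)$ or $(\downarrow p)$ with $p\in FN^*$. An *equation* has the form $D=D'$ or $D=V$, where $D,D'$ are designators and $V\in FV$. A *local type* is a partial map from $FN$ to $FV\cup\{*\}$.

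**Definition 3** An *LFG* is a tuple $G=(NA,TA,S,FN,FV,AR,W)$. Here $NA$ and $TA$ are the nonterminal and terminal alphabets, $S\in NA$ is the start symbol, $W$ is a set of local types, and $AR$ is a finite set of *annotated rules*
$$A\to(B_1,E_1)\cdots(B_k,E_k).$$
Each $B_i$ is in $NA\cup TA$, except that $B_1$ may be ε if $k=1$. Each $E_i$ is a finite set of equations. Erasing the $E_i$ gives the *underlying CFG*. The grammar is *plain* iff $W$ contains every local type.

If $:=$ is read as $=$, the rules of an FRLFG are special cases of these rules.

An *annotated tree* is a derivation tree from $S$ in which each child $B_i$ carries its set $E_i$. It is *valid* iff no node has a proper descendant with the same nonterminal label and the same yield. This is the off-line parsability condition. It always holds if the underlying CFG is cycle-free.

A valid tree whose yield has length $n$ has $O(n+1)$ nodes. Indeed, its subtrees with empty yield have bounded size. The other nodes span at most $2n$ distinct intervals of the yield, and each interval is spanned by at most $|NA|+1$ nodes.

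**Definition 4** The *equation graph* of an annotated tree is built as follows. Every node of the tree is a vertex. For each occurrence of $(\downarrow p)$ in an equation at a node $v$, add a directed path which starts at $v$, runs through new vertices, and has edge labels spelling $p$. For $(\uparrow p)$, start at the parent of $v$. The occurrence denotes the last vertex of its path. An equation $D=D'$ adds an undirected *link* between the vertices denoted. An equation $D=V$ labels the vertex denoted by $D$ with $V$.

Let $\sim$ be the least equivalence relation which contains the links and relates the targets of any two equally labeled edges with related sources. The tree is *well-formed* iff the quotient graph satisfies the following conditions:

1. (*Uniqueness*) A labeled class has only one label and has no outgoing edge.
2. (*Acyclicity*) There is no directed cycle.
3. The local type of every class is in $W$. This type maps $F$ to the label of the $F$-successor, or to $*$ if that successor is unlabeled, and is undefined if there is no $F$-successor.

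$L(G)$ is the set of terminal yields of valid well-formed annotated trees. The class of all these languages is denoted by $\mathcal L_{LFG}$.

Completeness and coherency compare the predicate of an f-structure with the function names defined on it, so they are instances of condition 3.

An *f-structure* is, inductively, a function value or a partial map from $FN$ to f-structures. Conditions 1 and 2 hold iff the equations have a *solution*, that is, an assignment of f-structures to the nodes under which both sides of each equation are defined and equal. In one direction, unfold the quotient graph. In the other, a solution gives each vertex an f-structure which is constant on classes and whose height decreases along edges.

## 4 The Characterization

We translate term machines into LFGs, KU machines into term machines, and LFGs into KU machines. The first translation spreads a computation evenly over the input, as R. V. Book and S. A. Greibach did for Turing machines [4]. A similar device gives lower bounds for type-logical grammars [15].

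**Lemma 1** *If a term machine accepts $L$ in linear time, then $L=L(G)$ for a plain LFG $G$ whose underlying productions are among $S\to A$, $A\to aA$, $A\to a$ $(a\in TA)$ and $S\to\varepsilon$. If the machine is pure, then $G$ still generates $L$ when the acyclicity condition is dropped.*

*Proof.* Replace the input $a_1\cdots a_n$ by an extra register $I$ which initially holds $a_1(\cdots a_n(\dashv)\cdots)$. Let the accepting state idle. Then, for some $c$, each nonempty $w\in L$ has an accepting computation of exactly $c|w|$ steps. Each transition is described by its two states and by equations $Z=Z'$ and $Z=f(Z_1,\dots,Z_k)$ among old and new register contents.

We encode a term $f(t_1,\dots,t_k)$ as the f-structure mapping SYM to $f$ and $j$ to the code of $t_j$. Accordingly, $Z=f(Z_1,\dots,Z_k)$ is translated into $(Z\ \mathrm{SYM})=f$ and $(Z\ j)=Z_j$ for $1\le j\le k$.

Take a terminal $a$ and $c$ consecutive transitions through states $q_0,\dots,q_c$. Let $E$ contain the translated equations of these transitions, where the old and new contents of $X$ in the $i$-th transition are written $(\uparrow C_{i-1}X)$ and $(\uparrow C_iX)$. Let $E$ also contain
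$$(\uparrow C_0\,\mathrm{STATE})=q_0,\qquad(\uparrow C_c\,\mathrm{STATE})=q_c,\qquad(\uparrow\mathrm{IN\ SYM})=a.$$
For each such choice, $G$ has the rule
$$A\to(a,E)\,\bigl(A,\{(\uparrow\mathrm{NEXT})=\ \downarrow,\ (\uparrow C_c)=(\downarrow C_0),\ (\uparrow\mathrm{IN}\ 1)=(\downarrow\mathrm{IN})\}\bigr).$$
If $q_c$ is accepting, it also has $A\to(a,E\cup\{(\uparrow\mathrm{IN}\ 1\ \mathrm{SYM})=\ \dashv\})$. The production $S\to A$ carries $\uparrow\,=\,\downarrow$ and $(\downarrow C_0I)=(\downarrow\mathrm{IN})$, together with equations giving $(\downarrow C_0)$ the initial state and nil in the other registers. We add $S\to(\varepsilon,\emptyset)$ iff $\varepsilon\in L$. All annotated trees are valid.

An accepting computation gives a solution by encoding its configurations. Conversely, take a solution. Decode an f-structure $g$ as $f(t_1,\dots,t_k)$ if $g(\mathrm{SYM})$ is a symbol $f$ of rank $k$ and each $g(j)$ is defined and decodes to $t_j$. Otherwise decode it as nil. Decoding turns the translated equations into the original ones, so it gives an accepting computation on the yield.

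Finally, suppose that the machine is pure and only uniqueness is assumed. Say inductively that a class *represents* $f(t_1,\dots,t_k)$ iff its SYM-successor is labeled $f$ and each $j$-successor represents $t_j$. The initial register contents are represented. Copying, construction and decomposition preserve representation, and uniqueness forces each branch on a root symbol to be correct. So the transitions in the tree again form an accepting computation. □

**Lemma 2** *If a KU machine accepts $L$ in linear time, then so does a term machine.*

*Proof.* Let $d$ be as in Definition 1. A pointer is simulated by a term $\mathrm{ptr}(\ell)$, where $\ell$ is intended to list one *ticket* for each future access through that pointer. A *state* of a record is a tuple consisting of its symbol, its fields, and $d$ *slots*. The slots are intended to hold the lists of the pointers to the record. A ticket is a pair $\langle Q,R\rangle$ of a state and a tuple of register contents. We use two subroutines.

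*Fetch*$(X)$. Require that $X$ has the form $\mathrm{ptr}(\mathrm{cons}(\langle Q,R\rangle,\ell))$, and set $X:=\mathrm{ptr}(\ell)$. Then require that $R$ equals the tuple of all simulated registers. Return $Q$.

*Release*$(Q)$. Do one of the following.

- *Retire:* require that every slot of $Q$ is $[\,]$, and that every field is nil or $\mathrm{ptr}([\,])$.
- *Post:* choose a slot, and require that it has the form $\mathrm{cons}(\langle Q',R'\rangle,\ell)$, where $Q'$ equals $Q$ with this slot replaced by $\ell$.

The instructions are simulated as follows, after their requirements about nil have been tested.

- For $new(X)$, guess $\ell$ and set $X:=\mathrm{ptr}(\ell)$. Release a blank state with nil fields and slots $\ell,[\,],\dots,[\,]$.
- For $drop(X)$, require that $X$ is nil or $\mathrm{ptr}([\,])$, and set it to nil.
- For an access through $X$, fetch a state, perform the instruction on it, and release it. In the case of $copy(X,Y)$, performing the instruction means guessing $\ell$, putting it into a slot which holds $[\,]$, and setting $Y:=\mathrm{ptr}(\ell)$.

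Each instruction costs $O(1)$ steps.

*Every accepting computation can be simulated.* Regard a pointer as an individual which is born by $new$ or $copy$, is moved by $swap$, and dies by $drop$. At birth, give it a slot number not held by another living pointer to the same record.

We define the ticket $T_t$ of an access at time $t$ by downward induction on $t$. Let $\ell_t(p)$ list the tickets of the accesses through $p$ after time $t$, in order. Let $T_t=\langle Q,R\rangle$, where $Q$ describes the accessed record and $R$ describes the registers just before step $t$. Here each pointer $p$ is written $\mathrm{ptr}(\ell_t(p))$. The slot of a living pointer $p$ to the record holds $\ell_t(p)$, and the other slots hold $[\,]$.

When $p$ is born at time $t$, guess $\ell_t(p)$. Then every Fetch and every $drop$ succeeds. Consider the release of a record $v$ at time $t$. If $v$ is never accessed again, then neither the pointers to $v$ nor those in its fields are used again, so $v$ can retire. Otherwise, let the next access to $v$ be through $p$ at time $t'$. In between, no pointer to $v$ is born or used, and no pointer in a field of $v$ is moved or used. A pointer to $v$ which dies in between already has an empty list at time $t$. Hence the slot of $p$ begins with $T_{t'}$, and removing this ticket gives the first component of $T_{t'}$. So $v$ can be posted.

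*Every simulation is faithful.* Execute the simulated instructions on a real store. Let $Q(v)$ be the state last given to Release for the record $v$. We show that the following hold between instructions.

(a) $Q(v)$ has the symbol of $v$. A simulated register, or a field of $Q(v)$, is nil if the real one is nil. If the real one holds a pointer $p$, it has the form $\mathrm{ptr}(\ell(p))$; this defines $\ell(p)$.

(b) Ignoring occurrences of $[\,]$, the multiset of terms $\ell(p)$ for the pointers $p$ to $v$ equals the multiset of slots of $Q(v)$.

Assume (a) and (b). If $v$ was last posted, let $T(v)$ be the first ticket of the chosen slot. We claim that $T(v)$ is a subterm of the first ticket of some simulated register. By (b), $T(v)$ is the first ticket of $\ell(p)$ for some pointer $p$. If $p$ is in a register, we are done. Otherwise $p$ is in a field of a record $v'$. Since $\ell(p)\ne[\,]$, the record $v'$ was posted, and $T(v)$ is a proper subterm of $T(v')$. Repeat the argument with $v'$. The sizes increase and there are finitely many records, so we reach a register.

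Now let Fetch$(X)$ succeed with ticket $T$, where the real $X$ points to $v$. By (b), the list of $X$ equals some slot $i$ of $Q(v)$. So $v$ was posted, say in slot $j$. The second component of $T$ contains all the other simulated registers. Hence the claim shows that $T(v)$ is a subterm of $T$. If $i\ne j$, then slot $i$ occurs unchanged in the first component of $T(v)$, so $T$ is a proper subterm of $T(v)$. This is impossible for finite terms.

Therefore $i=j$ and $T=T(v)$. Fetch returns $Q(v)$ with this ticket removed, and removes the same ticket from $X$. The instruction is thus performed on the correct symbol and fields, and it preserves (a) and (b). So do $new$ and $drop$. By (a), all tests have their real outcomes. □

**Lemma 3** *For every LFG $G$, some KU machine accepts $L(G)$ in linear time.*

*Proof.* The machine guesses an annotated tree and compares its yield with the input. It checks validity bottom-up, keeping at each node whether its yield is empty and which nonterminals label descendants with the same yield. It then builds the equation graph. This graph has linear size and bounded degree, and each vertex has at most one incoming edge, whose source we call its *predecessor*.

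We compute $\sim$ by the method of [16], arranged so that no pointers to class representatives are needed. A vertex is *new*, *open* or *done*, and initially all are new. We go through the vertices and call the following procedure on each one that is still new.

*Close*$(r)$. Make $r$ open, and let $K$ be the list containing $r$. For each member $s$ of the growing list $K$ in turn, do 1 and 2.

1. If $s$ has an open predecessor, reject. If it has a new predecessor $t$, call Close$(t)$.
2. For each link $\{s,t\}$ with $t$ new, make $t$ open and append it to $K$.

Then do 3 and 4.

3. Reject if a link joins a member of $K$ to a nonmember. This is tested by marking $K$ temporarily.
4. For each $F\in FN$, list the targets of the $F$-edges leaving $K$, and link consecutive targets. Make the members of $K$ done.

Each vertex enters one list and gains at most two links. So the time is linear, and the number of pointers to each record stays bounded.

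We use two facts. First, every link joins equivalent vertices, so each list lies within a class. Second, links at $s$ are added only by the call containing its predecessor, so they are all present when 2 is executed for $s$.

Suppose that the quotient graph is acyclic. The classes of the active calls form a directed path from the innermost call to the outermost, and hence are distinct. A rejection in 1 would close a cycle. A rejection in 3 needs a link $\{s,t\}$ with $s\in K$ and $t\notin K$. When 2 was executed for $s$, the vertex $t$ was not new. It was not open, since two active calls would then have the same class. It was not done, since its own call would then have rejected in 3. So the procedure does not reject.

Conversely, suppose that it does not reject. By 3, every link lies within a list. By 4, equally labeled edges from one list lead into one list. Hence the lists are exactly the classes. By 1, each edge leads to a list finished later, so the quotient graph is acyclic.

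Finally, one scan of each list checks uniqueness and copies its label, if any, to all its members. A second scan computes its local type and checks that it is in $W$. □

Lemmas 1–3 give the following theorem.

**Theorem 1** *For a language $L$, the following are equivalent.*

1. *$L$ is generated by an LFG in the sense of Definitions 3 and 4 (equational, off-line parsable, with acyclic f-structures).*
2. *$L$ is accepted in linear time by a nondeterministic KU machine.*
3. *$L$ is accepted in linear time by a term machine.* □

J. Y. Halpern, M. C. Loui, A. R. Meyer and D. Weise proved that a deterministic pointer machine running in time $T(n)$ can be simulated by one using $O(T(n)/\log T(n))$ records [10]. We apply this to obtain a space bound.

**Corollary 1** $NTIME(n)\subseteq\mathcal L_{LFG}\subseteq DSPACE(n)$.

*Proof.* KU machines simulate Turing machines with constant overhead, which gives the first inclusion. For the second, take a KU machine with time bound $c(n+1)$. Given an input and a string of $c(n+1)$ choices, a deterministic pointer machine decides in time $O(n)$ whether these choices lead to acceptance within the bound. By [10], $O(n/\log n)$ records suffice, and a Turing machine stores them in $O(n)$ bits. The Turing machine tries all strings of choices. □

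Thus $\mathcal L_{LFG}=CSL$ would imply $DSPACE(n)=NSPACE(n)$, while $\mathcal L_{LFG}\ne CSL$ would imply $NTIME(n)\ne NSPACE(n)$.

The next corollary shows that the two assumptions made in [19] do not reduce the class of LFG languages.

**Corollary 2** *Every language in $\mathcal L_{LFG}$ has an LFG whose underlying CFG is cycle-free and extended reversible, and in which distinct annotated rules have distinct underlying productions.*

*Proof.* Take the grammar of Lemma 1 and number its $A$-rules $1,\dots,m$. Add $Z_0\to(\varepsilon,\emptyset)$ and $Z_i\to(Z_{i-1},\emptyset)$ for $1\le i\le m$. Append $(Z_i,\emptyset)(Z_i,\emptyset)$ to the $i$-th $A$-rule. The language is unchanged and no cycle arises. Apart from $S\to\varepsilon$, all right-hand sides are distinct and only $A$ has several productions. Any two of these differ in their last two positions. □

**Remark** The question in [19] concerns FRLFGs and a stronger equivalence, which also preserves f-trees up to the deletion of auxiliary nodes. In that form the answer is negative. Let $G$ have the rules $S\to(A_i,\{\uparrow:=\downarrow\})$ and $A_i\to(a,\{(\uparrow F):=V_i\})$ for three distinct values $V_i$. In an FRLFG, every leaf of a derivation tree contributes a leaf to the f-tree. So an equivalent FRLFG must obtain each $V_i$ from a one-leaf tree ending in a production $X\to a$. Each production has only one annotation, and an extended reversible CFG has at most two such productions.

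## 5 The Recognition Algorithm for Indexed Languages

In this section, we construct a pure term machine which accepts a given indexed language $L$ in linear time. We first shorten derivations, then show how to move down a stack quickly, and then describe the algorithm.

By Aho's reduced form [2], $L-\{\varepsilon\}$ has a grammar of the following kind. Each nonterminal in a derivation carries a stack of indices, which is initially empty and is written with its top on the right. A rule $A\to BC$ copies the stack to both children, and a rule $A\to a$ discards it. The other rules are unary steps $(A,\gamma)\vdash(B,\gamma f)$ and $(A,\gamma f)\vdash(B,\gamma)$, for an index $f$. Put
$$Up(\gamma)=\{(A,B)\mid(A,\varepsilon)\vdash^*(B,\gamma)\},\qquad Down(\gamma)=\{(A,B)\mid(A,\gamma)\vdash^*(B,\varepsilon)\}.$$
Cutting a run at the last, respectively first, moment when its stack has height $|\gamma|$ gives
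$$Up(\gamma\delta)=Up(\gamma)\,Up(\delta),\qquad Down(\gamma\delta)=Down(\delta)\,Down(\gamma),$$
where relations are composed from left to right. So $h=(Up,Down)$ is a homomorphism onto a finite monoid $M$. We write $Up(m)$ and $Down(m)$ for the components of $m\in M$.

**Definition 5** The *accelerated grammar* has stacks in $M^*$. It keeps the rules $A\to BC$ and $A\to a$, and has the following unary rules from $A$ to $B$:

1. *keep*, if $(A,B)\in Down(\varepsilon)$, which leaves the stack unchanged;
2. *push $m$*, if $(A,B)\in Up(m)$, which appends the letter $m$;
3. *pop $m$*, if $(A,B)\in Down(m)$, which removes any nonempty suffix whose product is $m$.

A *rule tree* is a derivation tree which shows the rules but not the stacks. An *execution* of a rule tree, or of a connected part of it, assigns stacks to its nodes in accordance with the rules. Terminal leaves are regarded as part of their parents.

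**Lemma 4** *A nonempty string $w$ is in $L$ iff it is the yield of a rule tree having an execution from the empty stack. In that case there is such a tree with $O(|w|)$ nodes.*

*Proof.* Given an execution, replace each stack letter $m$ by a fixed string in $h^{-1}(m)$. Each unary rule then expands to a run of the original grammar.

Conversely, take an original derivation of $w$, and let $n=|w|$. It consists of $2n-1$ maximal paths of unary steps, possibly of length zero. The *low point* of a path is its last node of minimal stack height. Regard each pushed index as an individual occurrence, shared by all copies of the stack. Mark the top occurrence, if any, at the low point and at the end of every path. There are fewer than $4n$ marks.

Cut every stack into *blocks* after each marked occurrence. An occurrence determines everything below it, so the block ending at a mark is the same in all stacks. The stacks at the start, low point and end of each path consist of whole blocks. Replace each block $\gamma$ by the letter $h(\gamma)$.

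The run from the start of a path to its low point becomes one pop or keep. By the identity for $Up$, the remaining run becomes one push for each block it adds. Each marked occurrence is pushed on only one path. So the new tree has $O(n)$ nodes. □

We store stacks in a finite rooted tree of *cells*. Every cell except the root has a letter in $M$. We write $x<y$ when $x$ is a proper ancestor of $y$, and then say that $y$ is *above* $x$. For $x\le y$, let $[x,y]$ be the string of letters on the path from $x$ to $y$, excluding that of $x$, and let $\pi(x,y)$ be its product. The *stack of $y$* is $[\mathrm{root},y]$, and its length is the *height* of $y$.

**Definition 6** A *leveling* gives the root the level $H+1$ and every other cell a level in $\{1,\dots,H\}$. Let $z$ have level $k\le H$, and let $x$ be its nearest proper ancestor of level at least $k$. If $x$ has level exactly $k$, put $z^-=x$ and $e(z)=\pi(z^-,z)$. Otherwise both are undefined. The *chain* of $y$ is the sequence $y,y^-,(y^-)^-,\dots$. The leveling is *good* iff
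$$e(z^-)\,e(z)=e(z^-)$$
whenever both factors are defined.

The following is a special case of Colcombet's theorem on forward Ramseyan splits of trees.

**Proposition 1** [6] *For every finite monoid $M$ there is an $H$ such that every finite tree of cells over $M$ has a good leveling.* □

Fix a good leveling. There are two kinds of *moves* from a cell $y$ other than the root.

- A *step* goes to the parent of $y$ and outputs the letter of $y$.
- A *leap via $z$*, where $z$ is in the chain of $y$ and $z^-$ is defined, goes to $z^-$ and outputs $e(z)$. Its *level* is that of $y$.

A move from $y$ to $x$ always outputs $\pi(x,y)$. For a leap, $\pi(z^-,y)=e(z)\cdots e(y^-)e(y)$, and goodness removes the factors from the right until $e(z)$ remains. A leap of level $k$ passes over no cell of level greater than $k$.

A *walk* is a sequence of consecutive moves. Its *trace* lists, for each move, its kind, its output, and the level of the cell reached.

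If $x<y$, some walk from $y$ to $x$ has fewer than $2^{H+1}$ moves. To see this, we show by induction that $2^{k+1}-1$ moves suffice when all cells strictly between $x$ and $y$ have level at most $k$. For $k=0$, one step suffices. For $k>0$, the cells of level $k$ between $x$ and $y$, if any, lie in one chain. Go from the highest to the lowest of them by at most one leap, and apply the induction hypothesis on both sides.

A string $u=m_1\cdots m_l\in M^*$ is a *contraction* of $\gamma\in M^*$ iff $\gamma=\gamma_1\cdots\gamma_l$, where each $\gamma_i$ is nonempty and has product $m_i$. A *task* is a triple $(y,x,u)$ such that $x\le y$ and $u$ is a contraction of $[x,y]$. A walk *fits* $u$ iff its moves form $l$ consecutive nonempty groups with products $m_l,\dots,m_1$, where later outputs are multiplied on the left. This depends only on the trace. If a walk from $y$ to $x$ fits $u$, then $u$ is a contraction of $[x,y]$.

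Addressing every leap by a binary number would cost a logarithmic factor. The next lemma avoids this.

**Lemma 5** *Let $q$ tasks be given whose strings have total length $s$. One can choose, for each task $(y,x,u)$, a walk from $y$ to $x$ fitting $u$, and give each leap a binary name, so that the following hold.*

1. *The walks have $O(s)$ moves in total. The lengths of the names, summed over all leaps, are $O(s+q\log(q+1))$.*
2. *Write the name of each leap via $z$ on the cell $z$. Then, for each leap from a cell $y$ via $z$, the first cell in the chain of $y$ bearing its name is $z$.*

*Proof.* Each task has a fitting walk of at most $2^{H+1}|u|$ moves. Among all walks with the same endpoints and the same trace, choose one whose sequence of heights is lexicographically greatest.

Let move $i$ of a chosen walk be a leap of level $k$. Let $j>i$ be least such that move $j$ is a leap of level $k$ or reaches a level greater than $k$. If $j$ exists, name the leap by a code of the trace of moves $i,\dots,j$. Otherwise give it a *private* name, used by no other leap. One bit distinguishes the two kinds of names.

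For a fixed walk and a fixed $k$, the intervals $[i,j]$ overlap only at their endpoints, and at most one name is private. So there are at most $Hq$ private names, each needing $O(\log(q+1))$ bits. This proves 1.

Suppose that 2 fails for move $i$, a leap of level $k$ from $y$ via $z$. Then its name is not private. Some chosen walk, which we call the second walk, has a leap with the same name via a cell $z'$ in the chain of $y$, where $z<z'$. We number the corresponding moves of the second walk $i,\dots,j$ as well.

In both walks, moves $i+1,\dots,j-1$ are steps or leaps of level less than $k$, and they reach only levels at most $k$. They pass over no cell of level at least $k$. So the cells of level $k$ that they reach are consecutive members of the chain of $y$, and their number is determined by the trace. Let $p$ and $p'$ be the last cells of level $k$ reached by moves $i,\dots,j-1$ of the first and second walk. They lie equally many places after $z$ and $z'$ in the chain. Hence $p<p'$.

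**Case 1.** Move $j$ reaches a level greater than $k$. Then it is a step. The second walk shows that the nearest proper ancestor of $p'$ of level at least $k$ has level greater than $k$. So the chain ends at $p'$, although it contains $p<p'$. This is a contradiction.

**Case 2.** Move $j$ is a leap of level $k$. It starts at $p$ in the first walk and at $p'$ in the second. Change the first walk as follows. Leap from $y$ via $z'$, and follow the second walk to $p'$. Then make move $j$ via the same cell as before, and continue as before. This is possible because the chain of $p'$ contains the chain of $p$. The endpoints and the trace are unchanged, but move $i$ now reaches a greater height. This contradicts the choice of the first walk. □

The machine represents a cell $y$ by a term with the following components:

- its letter, its level, and the term of its parent;
- for each $k\le H$, the term of its nearest proper ancestor $x$ of level at least $k$, together with $\pi(x,y)$;
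- a dictionary. It is empty if $y^-$ is undefined. Otherwise it is the dictionary of $y^-$, updated so that each name written on $y$ is mapped to the term of $y^-$ and the value $e(y)$.

The root is represented by a constant. To create a cell, the machine guesses its level and its names, computes the other components from the parent, and checks the equation of Definition 6. The time is $O(1)$ plus a constant times the total length of the names.

Whatever is guessed, every entry in the dictionary of $y$ describes a legal leap from $y$. With the names of Lemma 5, looking up the name of a chosen leap performs exactly that leap.

Lemma 5 needs the tree of cells to be fixed in advance, and it charges a logarithmic cost for each task. We meet both demands by cutting the rule tree into pieces of logarithmic size.

Let some nodes of a rule tree be marked, including the root. A *piece* consists of an edge leaving a marked node and all edges reached downward from it without passing through a marked node. A marked node of a piece other than its root is an *exit*.

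**Lemma 6** *For every $b\ge1$, a rule tree with $N$ nodes can be marked so that there are $O(N/b+1)$ pieces, each with at most $b$ edges and at most one exit.*

*Proof.* Working bottom-up, mark a node when at least $b$ edges can be reached downward from it without passing through a marked node. This makes at most $N/b$ marks. Mark the root, and close the set of marks under least common ancestors, which at most doubles it. Each marked node is the root of at most two pieces. A piece has its first edge and fewer than $b$ others. Two exits of one piece would have a marked common ancestor in its interior, which is impossible. □

A *summary* is a tuple $(P,u,u',\beta)$, where $P$ is a piece with at most one exit and $u,u',\beta\in M^*$. It is *correct* iff $P$ has an execution from $uu'$ in which the stack at the exit, if there is one, consists of the original letters of $u$ followed by letters pushed in $P$ which spell $\beta$. If all four components have size $O(b)$, correctness can be verified in $O(b^2)$ steps. The machine guesses the execution, flags each letter as original or pushed, and pops letters one at a time.

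Our recognition algorithm RA treats the empty input separately. On a nonempty input it has two steps.

**Step 1.** Guess a marked rule tree. Check that its yield is the input and that each piece has at most one exit. Assign the root cell to its root.

**Step 2.** Process the pieces top-down, keeping a list of the pending subtrees and their cells. For a piece $P$ whose root has been assigned the cell $y$, do the following.

1. Guess $u,u',\beta$. Look up a binary code of $(P,u,u',\beta)$ in a global dictionary. If it is absent, verify that the summary is correct and insert it.
2. Make a walk from $y$ which fits $u'$, and call its end $x$. Make a walk from $x$ which fits $u$, and check that it ends at the root cell. Each leap is made by guessing a name and looking it up at the current cell.
3. If $P$ has an exit, create a path of new cells spelling $\beta$ above $x$. Assign its last cell, or $x$ if $\beta=\varepsilon$, to the exit.

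RA accepts when all pieces have been processed. All its guesses are made symbol by symbol, and it never compares two cells. So it runs on a pure term machine.

**Theorem 2** *Every indexed language is accepted in linear time by a nondeterministic pure term machine, and hence by a nondeterministic KU machine. The indexed languages form a proper subclass of $\mathcal L_{LFG}$. The proper inclusion also holds if the acyclicity condition is dropped from Definition 4.*

*Proof.* Suppose that RA accepts. For a piece $P$, let $\gamma$ be the stack of $x$, and let $\gamma'=[x,y]$. The two walks show that $u$ and $u'$ are contractions of $\gamma$ and $\gamma'$. Take an execution witnessing the correctness of the summary, and replace each original letter by the factor for which it stands. We obtain an execution of $P$ from the stack $\gamma\gamma'$ of $y$. Its stack at the exit, if there is one, is $\gamma\beta$, which is the stack of the cell assigned to the exit. These executions therefore combine into an execution of the whole tree. By Lemma 4, the input is in $L$.

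Conversely, let $w\in L$ be nonempty. Take a rule tree with $N=O(|w|)$ nodes and an execution of it. Mark the tree by Lemma 6, with $b$ to be chosen below. We choose the summaries top-down, so that the cell assigned to each marked node has the stack which the execution gives to that node.

Every stack in a piece $P$ consists of a surviving prefix of the stack at the root of $P$, followed by letters pushed in $P$. Cut the root stack at the ends of all these prefixes, and replace each of the at most $b+1$ nonempty factors by its product. Write the result as $uu'$, where $u$ corresponds to the prefix surviving at the exit. Let $\beta$ be the rest of the exit stack, so that $|\beta|\le b$. If there is no exit, let $u'=\beta=\varepsilon$. Each pop removes only whole factors and pushed letters. So the summary is correct.

These choices determine a tree of at most $N$ cells, and two tasks for each piece. Take a good leveling by Proposition 1, and walks and names by Lemma 5. With these guesses RA accepts.

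We count its steps. For a constant $\kappa$ depending only on the grammar, each summary has a code of at most $\kappa b$ bits. Put
$$b=\max\{1,\lfloor(\log_2N)/(2\kappa)\rfloor\}.$$
There are $O(\sqrt N)$ distinct summaries, so verifying them takes $O(\sqrt N\,b^2)=O(N)$ steps. Extracting the pieces and guessing and looking up their summaries takes $O(b)$ steps per piece, and $O(N)$ in total. There are $q=O(N/b+1)$ tasks, whose strings have total length $s=O(N)$. By Lemma 5, creating the cells and making the walks takes $O(N+s+q\log(q+1))=O(N)$ steps. Thus RA accepts $L$ in linear time.

By Lemma 1, one LFG generates $L$ both with and without the acyclicity condition. By Lemma 3, a KU machine accepts $L$ in linear time.

Finally, $\{(ab^n)^n\mid n\ge1\}$ is not an indexed language [8]. A pure term machine accepts it in linear time, by storing the first block of $b$'s as a list and comparing it with each later block and with the number of blocks. So Lemma 1 shows that the inclusion is proper under both conventions. □

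## 6 Conclusion

We have shown that off-line parsable equational LFGs with acyclic f-structures generate exactly the languages of nondeterministic linear time on Kolmogorov–Uspensky machines, and that
$$\text{indexed languages}\ \subsetneq\ \mathcal L_{LFG}\ \subseteq\ DSPACE(n).$$

Acyclicity is used in both directions of Theorem 1. It orders the accesses in Lemma 2, and it orders the classes in Lemma 3. We have not characterized the class obtained when cycles are admitted. The grammars of Lemma 1 also use equations between two paths, which FRLFGs do not have. So our results bound the power of FRLFGs from above but do not determine it. Both problems remain for further study.
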